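\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathrsfs}

\newcommand{\nosection}[1]{\vspace{4pt}\noindent\textbf{#1. }}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\act}{\mathscr{A}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{A Short Proof of the Anonymity Leakage Bounds\\ for Deterministic OR Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose a synchronous network of $n$ nodes runs a deterministic algorithm for OR, and one uniformly random node holds the only $1$.
Zheng proved that an eavesdropper who taps each edge with probability $p$ learns on average at least $p \log n$ bits about that node.
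If message contents are hidden and the algorithm never sends more than $\alpha$ messages, the bound becomes $p \log \frac{n}{\alpha+1}$.
We give a short, self-contained proof of both bounds.
The first deviation from the all-zero execution locates the node, and the chain rule for entropy passes from all edges to the tapped ones.
The proof allows arbitrary dependence among the taps, and for $\alpha \leq n-1$ it sharpens the second bound to $p \left( \log n - \frac{\alpha+1}{n} \log (\alpha+1) \right)$.
\end{abstract}

\section{Introduction}

The study of \emph{anonymous communication}, which goes back to Chaum \cite{chaum}, asks how a message can be delivered without exposing its sender.
Such protection has a cost in bandwidth or delay, and lower bounds on that cost are known in several models; see \cite{sok} for a survey.
Zheng \cite{zheng} proposed a particularly spare model of low-latency systems and showed that deterministic algorithms in it must leak information about the sender, on every network.
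Our purpose is to give a simpler proof of this result.

\subsection{Modeling}

We describe Zheng's model informally here and define it in Section \ref{sec:prelim}.

\nosection{The System}
A recipient must at least find out whether anybody has written to it.
The system is therefore represented by a synchronous algorithm that computes the OR of $n$ bits, one at each node of a graph.

\nosection{The Adversary}
One uniformly random node, the \emph{initiator}, holds $1$, and all others hold $0$.
A passive adversary taps a set $F$ of edges.
The information it gains about the initiator is denoted $\Phi(F)$ if it can read the messages, and $\Psi(F)$ if it sees only when and in which direction they are sent.

\subsection{Contribution}

The main result of \cite{zheng} is a pair of bounds that hold for every deterministic OR algorithm on every connected graph (Theorems 3.8 and 4.9 there):
\begin{equation} \label{eq:main}
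	\Ex\, \Phi(\bs{F}) \geq p \log n,
	\qquad
	\Ex\, \Psi(\bs{F}) \geq p \log \frac{n}{\alpha+1}.
\end{equation}
Here $\alpha$ is the worst-case number of messages.
The random set $\bs{F}$ either contains each edge independently with probability $p$, or consists of $k$ independent uniform draws from the $m$ edges, in which case $p = 1-(1-1/m)^k$.

The only earlier proof we know is Zheng's.
It begins with a theorem about two nodes, transfers it to general graphs by simulation, and deduces that two executions must differ along a path joining their initiators.
For each of the two bounds it then defines a potential on edge sets and counts the edges that increase it.
The expected potential is estimated by a separate induction for each distribution of $\bs{F}$, and an inequality of Petrov converts potential into entropy.

Our proof of (\ref{eq:main}), in Theorems \ref{thm:dense} and \ref{thm:densec}, needs none of these steps.
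It consists of two observations.
\begin{itemize}
	\item[a)] An adversary who taps \emph{all} edges can locate the initiator by looking for the first departure from the all-zero execution (Lemma \ref{lemma:first}).
	\item[b)] Tapping each edge with probability $p$ retains, on average, at least a $p$ fraction of that information (Lemma \ref{lemma:shearer}).
\end{itemize}
Both are proved in full below.
They use only that each edge is tapped with probability at least $p$, so the two distributions are handled at once.

Neither technique is ours.
Observation a) is an indistinguishability argument of the usual kind \cite{lynch}, and it resembles the \emph{first-spy estimator} used to find the source of a broadcast \cite{rumor, dandelion}.
Observation b) is Shearer's inequality \cite{cgfs}, with the chain-rule proof of Llewellyn and Radhakrishnan (see \cite[Lemma 3.1]{samotij}).
What we add is that these two suffice for (\ref{eq:main}).

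The remaining results are by-products, also for deterministic algorithms, and the proof of (\ref{eq:main}) does not depend on them.
Corollary \ref{coro:sharp} strengthens the trade-off, and Section \ref{subsec:tight} shows that on suitable trees the stronger bound is tight up to a factor of $3$ and one additive bit.
Theorems \ref{thm:sparse} and \ref{thm:sparsec} recover Zheng's distance bounds for sparse graphs.
For these two we keep the collision-probability argument of \cite{zheng} and replace only the lemmas beneath it.

\section{Preliminaries} \label{sec:prelim}

\subsection{Computational Model}

\nosection{Algorithms}
Let $G = (V,E)$ be a connected undirected graph with $n \geq 2$ nodes and $m$ edges.
Each node knows $G$ and its own name, and receives an input bit.
Computation runs in rounds $1, 2, \dots$.
In every round a node reads the messages sent to it in the preceding round, updates its state, and sends one message, possibly \emph{empty}, to each neighbor.
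All algorithms in this paper are deterministic.
Thus the \emph{behavior} of a node in round $r$, meaning its state and outgoing messages, is a function of its input and of the messages sent to it before round $r$.

\begin{defn}[OR Algorithm]
	An algorithm is an \emph{OR algorithm} on $G$ with non-empty \emph{target set} $T \subseteq V$ if, on every input in $\{0,1\}^V$, each node of $T$ terminates and outputs the OR of all input bits.
\end{defn}

\nosection{Executions and Histories}
We write $\eta_0$ for the execution on the all-zero input, and $\eta_u$ for the execution in which only the node $u$ has input $1$.
The \emph{history} $h^u_e$ lists, by round and direction, the messages sent over the edge $e$ in $\eta_u$.
The \emph{filtered history} $\delta(h^u_e)$ records only which of these messages are non-empty.

\nosection{Communication Complexity}
An edge is \emph{active} in an execution if it ever carries a non-empty message.
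Let $\act_0$ and $\act_u$ be the sets of active edges of $\eta_0$ and $\eta_u$.
The \emph{worst-case communication complexity} $\alpha$ is the maximum, over all inputs in $\{0,1\}^V$, of the number of non-empty messages sent.
In particular $|\act_0| \leq \alpha$.

\subsection{Threat Model and Anonymity Metric}

Logarithms are to base $2$, and $\Ent$ denotes Shannon entropy.
The initiator $\bs{u}$ is uniformly distributed on $V$.

\begin{defn}[Anonymity Leakage]
	For $F \subseteq E$, the \emph{leakage} $\Phi(F)$ is the mutual information between $\bs{u}$ and $(h^{\bs{u}}_e : e \in F)$.
	The \emph{filtered leakage} $\Psi(F)$ is the mutual information between $\bs{u}$ and $(\delta(h^{\bs{u}}_e) : e \in F)$.
\end{defn}

Both observations are functions of $\bs{u}$.
So they take at most $n$ values, and
\[
	\Phi(F) = \Ent( h^{\bs{u}}_e : e \in F ),
	\qquad
	\Psi(F) = \Ent( \delta(h^{\bs{u}}_e) : e \in F ).
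\]
A random edge set $\bs{F}$ is always independent of $\bs{u}$, and $\Ex$ averages over $\bs{F}$ alone.
The two distributions considered in \cite{zheng} are the following.
\begin{itemize}
	\item \emph{Independent taps.} Each edge belongs to $\bs{F}$ independently with probability $p$.
	\item \emph{Repeated draws.} The set $\bs{F}$ consists of $k \geq 0$ independent uniformly random edges.
	Then each edge belongs to $\bs{F}$ with probability $p = 1-(1-1/m)^k$, and $\Ex\,\Phi(\bs{F}) = m^{-k} \sum_{e_1,\dots,e_k \in E} \Phi(\{e_1,\dots,e_k\})$.
\end{itemize}

\section{Lower Bound of Anonymity Leakage} \label{sec:lower}

\subsection{General Graphs}

\begin{lemma}[First Deviation] \label{lemma:first}
	Fix a deterministic OR algorithm on $G$ and a partition of $V$ into blocks.
	Let $C$ be the set of edges joining different blocks.
	\begin{itemize}
		\item[a)] The histories $(h^u_e : e \in C)$ determine the block containing $u$.
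		\item[b)] If $C \cap \act_0 = \varnothing$, so do the filtered histories $(\delta(h^u_e) : e \in C)$.
	\end{itemize}
\end{lemma}

\begin{proof}
	Let $B$ be the block of $u$.
	Say that a node \emph{deviates} in round $r$ if, on some edge of $C$, its round-$r$ message in $\eta_u$ differs from its round-$r$ message in $\eta_0$.

	If nobody deviates before round $r$, then every node outside $B$ behaves as in $\eta_0$ through round $r$.
	This follows by induction on $r$.
	Such a node has input $0$ in both executions.
	Each earlier message to it came either from outside $B$, and is unchanged by the induction hypothesis, or from $B$ over an edge of $C$, and is unchanged because nobody has deviated.

	Hence, if anybody deviates, the earliest nodes to do so lie in $B$.
	If nobody ever deviates, then $T \subseteq B$, because the targets output $1$ in $\eta_u$ and $0$ in $\eta_0$.
	In either case, knowing who deviates in which round determines $B$.
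	Since $\eta_0$ is fixed, the histories on $C$ supply this knowledge.
	In case b), to deviate is to send a non-empty message over $C$, so the filtered histories supply it too.
\end{proof}

\begin{lemma}[Shearer] \label{lemma:shearer}
	Let $(\bs{X}_e : e \in E)$ be random variables with finitely many values, and put $f(F) = \Ent(\bs{X}_e : e \in F)$.
	If $\Pr(e \in \bs{F}) \geq p$ for every $e \in E$, then $\Ex\, f(\bs{F}) \geq p\, f(E)$.
\end{lemma}

\begin{proof}
	Order $E$ arbitrarily and let $w_e = \Ent(\bs{X}_e \mid \bs{X}_{e'} : e' < e) \geq 0$.
	By the chain rule, and because further conditioning cannot increase entropy,
	\[
		f(F) = \sum_{e \in F} \Ent(\bs{X}_e \mid \bs{X}_{e'} : e' \in F,\ e' < e) \geq \sum_{e \in F} w_e,
	\]
	with equality for $F = E$.
	Taking expectations gives $\Ex\, f(\bs{F}) \geq p \sum_{e \in E} w_e = p\, f(E)$.
\end{proof}

\begin{thm} \label{thm:dense}
	Let $p \in [0,1]$, and let $\bs{F}$ contain each edge with probability at least $p$.
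	Every deterministic OR algorithm on $G$ satisfies
	\[
		\Ex\, \Phi(\bs{F}) \geq p \log n.
	\]
\end{thm}

\begin{proof}
	By Lemma \ref{lemma:first} a) with singleton blocks, the histories on $E$ determine $\bs{u}$.
	So $\Phi(E) = \log n$.
	Now apply Lemma \ref{lemma:shearer} to $f = \Phi$.
\end{proof}

Taking repeated draws and independent taps gives the two inequalities of \cite[Theorem 3.8]{zheng}.

\subsection{Sparse Graphs}

Let $d_G$ denote distance in $G$.
Let $\mu(d)$ be the probability that $\bs{F}$ misses a given set of $d$ edges.
It equals $(1-p)^d$ for independent taps and $(1-d/m)^k$ for repeated draws, where $0^0 = 1$.
In both cases it is non-increasing for $0 \leq d \leq m$.

\begin{thm}[{\cite[Theorem 3.6]{zheng}}] \label{thm:sparse}
	Under independent taps or repeated draws, every deterministic OR algorithm on $G$ satisfies
	\[
		\Ex\, \Phi(\bs{F}) \geq -\log \Big( \frac{1}{n^2} \sum_{u,v \in V} \mu\big(d_G(u,v)\big) \Big).
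	\]
\end{thm}

\begin{proof}
	Let $D_{uv} = \{ e \in E : h^u_e \neq h^v_e \}$.
	The definition of entropy and Jensen's inequality give
	\begin{equation} \label{eq:jensen}
		\Ex\, \Phi(\bs{F})
		= \Ex\, \frac{1}{n} \sum_{u \in V} -\log \frac{|\{ v : \bs{F} \cap D_{uv} = \varnothing \}|}{n}
		\geq -\log \Big( \frac{1}{n^2} \sum_{u,v \in V} \mu(|D_{uv}|) \Big).
	\end{equation}
	Fix $u$ and $v$, and take the components of $(V, D_{uv})$ as blocks.
	The executions $\eta_u$ and $\eta_v$ have the same histories on all edges between blocks, so $u$ and $v$ share a block by Lemma \ref{lemma:first} a).
	Thus $D_{uv}$ contains a path from $u$ to $v$, and $|D_{uv}| \geq d_G(u,v)$.
\end{proof}

\section{Trade-off between Anonymity and Communication Complexity} \label{sec:tradeoff}

\subsection{General Graphs}

When contents are hidden, the only change to the proof of Theorem \ref{thm:dense} is the choice of blocks.

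\begin{thm} \label{thm:densec}
	Let $p \in [0,1]$, and let $\bs{F}$ contain each edge with probability at least $p$.
	Every deterministic OR algorithm on $G$ with worst-case communication complexity $\alpha < \infty$ satisfies
	\[
		\Ex\, \Psi(\bs{F}) \geq p \log \frac{n}{\alpha+1}.
	\]
\end{thm}

\begin{proof}
	Take the components of $(V, \act_0)$ as blocks.
	Their sizes $n_i$ are at most $|\act_0| + 1 \leq \alpha+1$.
	By Lemma \ref{lemma:first} b), the filtered histories determine the block of $\bs{u}$, so
	\begin{equation} \label{eq:blocks}
		\Psi(E) \geq \sum_i \frac{n_i}{n} \log \frac{n}{n_i} \geq \log \frac{n}{\alpha+1}.
	\end{equation}
	Now apply Lemma \ref{lemma:shearer} to $f = \Psi$.
\end{proof}

This gives both inequalities of \cite[Theorem 4.9]{zheng} and completes the proof of (\ref{eq:main}).
The last step of (\ref{eq:blocks}) allows every block to use all $\alpha$ edges.
In fact the blocks must share them, which gives a better bound.

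\begin{coro} \label{coro:sharp}
	Under the hypotheses of Theorem \ref{thm:densec}, if $\alpha \leq n-1$, then
	\[
		\Ex\, \Psi(\bs{F})
		\geq p \Big( \log n - \frac{\alpha+1}{n} \log (\alpha+1) \Big)
		\geq p\, \frac{n-1-\alpha}{n} \log n.
	\]
\end{coro}

\begin{proof}
	We have $\sum_i (n_i - 1) \leq |\act_0| \leq \alpha$.
	On $[0,\infty)$ the function $g(x) = (x+1)\log(x+1)$ is increasing and convex with $g(0) = 0$, hence superadditive.
	Therefore $\sum_i n_i \log n_i = \sum_i g(n_i - 1) \leq g(\alpha)$.
	The sum in (\ref{eq:blocks}) is thus at least $\log n - g(\alpha)/n$, and Lemma \ref{lemma:shearer} gives the first inequality.
	The second follows from $\alpha + 1 \leq n$.
\end{proof}

\subsection{Sparse Graphs}

For $A \subseteq E$, let $d^*_G(u,v;A)$ be the least number of edges outside $A$ on a path from $u$ to $v$.

\begin{thm}[{\cite[Theorem 4.6]{zheng}}] \label{thm:sparsec}
	Under independent taps or repeated draws, every deterministic OR algorithm on $G$ satisfies
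	\[
		\Ex\, \Psi(\bs{F}) \geq -\log \Big( \frac{1}{n^2} \sum_{u,v \in V} \mu\big(d^*_G(u,v;\act_u \cap \act_v)\big) \Big).
	\]
\end{thm}

\begin{proof}
	Formula (\ref{eq:jensen}) also holds with $\Psi$ in place of $\Phi$ and $D'_{uv} = \{ e : \delta(h^u_e) \neq \delta(h^v_e) \}$ in place of $D_{uv}$.
	We saw that $D_{uv}$ contains a path from $u$ to $v$.
	An edge of this path outside $\act_u \cap \act_v$ is active in exactly one of $\eta_u$ and $\eta_v$, so it lies in $D'_{uv}$.
	Hence $|D'_{uv}| \geq d^*_G(u,v;\act_u \cap \act_v)$.
\end{proof}

\section{Discussion}

\subsection{Tightness of the Bounds} \label{subsec:tight}

Zheng \cite[Section 5.1]{zheng} observed that convergecast along a star matches Theorem \ref{thm:dense} asymptotically, and left the tightness of the trade-off open.
Part a) below shows that $p \log \frac{n}{\alpha+1}$ never exceeds $p$ bits.
Part b) shows that the last bound of Corollary \ref{coro:sharp} is attained on some trees, up to a factor of $3$ and one additive bit.
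The construction uses the familiar fact that silence carries information in a synchronous network (see, e.g., \cite{silence}).

\begin{prop} \label{prop:tight}
	Let $n \geq 2$.
	\begin{itemize}
		\item[a)] Every deterministic OR algorithm on $n$ nodes has $\alpha \geq (n-1)/2$.
		\item[b)] For every integer $\alpha$ with $(n-1)/2 \leq \alpha \leq n-1$, some deterministic OR algorithm with one target on some $n$-node tree has worst-case communication complexity $\alpha$ and satisfies
		\[
			\Ex\, \Psi(\bs{F}) \leq 1 + 3p\, \frac{n-1-\alpha}{n} \log n
		\]
		whenever $\bs{F}$ contains each edge with probability at most $p$.
	\end{itemize}
\end{prop}

\begin{proof}
	For a), let $\eta_*$ be the execution on the all-one input, with active edges $\act_*$.
	Suppose $(V, \act_0 \cup \act_*)$ is disconnected.
	Choose a target $t$ and a component $S$ that does not contain it, and give input $1$ exactly to the nodes of $S$.
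	No edge leaving $S$ is active in $\eta_0$ or $\eta_*$.
	By induction on rounds, the nodes of $S$ behave as in $\eta_*$ and the others as in $\eta_0$.
	Then $t$ wrongly outputs $0$.
	So the graph is connected, and $2\alpha \geq |\act_0 \cup \act_*| \geq n-1$.

	For b), put $s = n-1-\alpha$.
	Attach to the target $t$ a total of $s$ paths $x$--$y$--$t$ and $n-1-2s$ further leaves.
	Each further leaf always sends its bit to $t$ in round $1$.
	On each path, $x$ sends a message to $y$ in round $1$ exactly when $x$ holds $1$, and $y$ sends a message to $t$ in round $2$ exactly when both hold $0$.
	Then $t$ can compute the OR.
	Each path costs at most one message, and exactly one in $\eta_0$, so the worst case is $n-1-s = \alpha$.

	The filtered histories of $\eta_u$ and $\eta_0$ differ on two edges if $u$ is an $x$, on one edge if $u$ is a $y$, and nowhere otherwise.
	Let $N(F)$ count the nodes $u$ for which they differ somewhere on $F$, so that $\Ex\, N(\bs{F}) \leq 3ps$.
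	Conditioning on whether $\bs{u}$ is one of these nodes gives $\Psi(F) \leq 1 + \frac{N(F)}{n} \log n$.
	Taking expectations proves b).
\end{proof}

\subsection{Other Issues}

\nosection{Counting Only Executions with One Initiator}
Theorem 4.9 of \cite{zheng} is stated for the worst case over all inputs, but its proof uses only a bound $|\act_u| \leq a$ for all $u \in V$.
This variant also follows from our lemmas.
If $\eta_u$ and $\eta_v$ have the same filtered histories on $E$, then $D_{uv} \subseteq \act_u = \act_v$, so $v$ lies in the component of $u$ in $(V, \act_u)$.
For each $u$ there are thus at most $a+1$ such $v$.
Hence $\Psi(E) \geq \log \frac{n}{a+1}$, and Lemma \ref{lemma:shearer} gives $\Ex\, \Psi(\bs{F}) \geq p \log \frac{n}{a+1}$.

\nosection{A Correction}
Under independent taps or repeated draws, Theorem \ref{thm:sparsec} implies
\[
	\Ex\, \Psi(\bs{F}) \geq -\log \Big( \frac{1}{n^2} \sum_{u \in V} \max_{W} \sum_{v \in V} \mu\big(d_G(W,v)\big) \Big),
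\]
where $W$ ranges over connected node sets with $u \in W$ and $|W| \leq \alpha+1$.
To see this, fix $u$, give the edges of $\act_u$ length $0$ and all others length $1$, and take a shortest-path tree rooted at $u$.
While some tree edge of length $0$ lies directly below one of length $1$, exchange their lengths.
No tree distance from $u$ increases.
When this stops, the tree edges of length $0$ span an admissible set $W$ (equal to $\{u\}$ if there are none), and $d_G(W,v) \leq d^*_G(u,v;\act_u) \leq d^*_G(u,v;\act_u \cap \act_v)$ for all $v$.

Corollary 4.7 of \cite{zheng} states this inequality with an infimum in place of the maximum, which appears to be a misprint.
On two nodes, the algorithm that always sends the other node's bit to the target has $\Psi = 0$, whereas the infimum would give a positive bound for $p > 0$.

\nosection{Limitation of the Method}
We have not treated randomized algorithms.
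For them the leakage need not equal the entropy of the observation, and Lemma \ref{lemma:shearer} fails with mutual information in place of entropy: two random bits can each be independent of a secret that their sum modulo $2$ reveals.
This is consistent with the connection to secret sharing described in \cite[Section 4.2]{zheng}.

\begin{thebibliography}{9}

\bibitem{chaum}
D.~Chaum.
Untraceable electronic mail, return addresses, and digital pseudonyms.
\emph{Communications of the ACM}, 24(2), 1981.

\bibitem{sok}
C.~Kuhn, F.~Kitzing, and T.~Strufe.
SoK on performance bounds in anonymous communication.
In \emph{Workshop on Privacy in the Electronic Society}, pages 21--39, 2020. arXiv:2011.08536.

\bibitem{zheng}
Y.~Zheng.
A rudimentary model for low-latency anonymous communication systems.
arXiv:1711.01110, 2017.

\bibitem{lynch}
N.~A. Lynch.
\emph{Distributed Algorithms}.
Morgan Kaufmann, 1996.

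\bibitem{rumor}
G.~Fanti, P.~Kairouz, S.~Oh, K.~Ramchandran, and P.~Viswanath.
Hiding the rumor source.
arXiv:1509.02849, 2015.

\bibitem{dandelion}
S.~Bojja Venkatakrishnan, G.~Fanti, and P.~Viswanath.
Dandelion: Redesigning the Bitcoin network for anonymity.
arXiv:1701.04439, 2017.

\bibitem{cgfs}
F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer.
Some intersection theorems for ordered sets and graphs.
\emph{Journal of Combinatorial Theory, Series A}, 43(1):23--37, 1986.

\bibitem{samotij}
W.~Samotij.
Entropy methods in combinatorics.
arXiv:2607.24414, 2026.

\bibitem{silence}
G.~Goren and Y.~Moses.
Silence.
arXiv:1805.07954, 2018.

\end{thebibliography}

\end{document}
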